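\documentclass{article}
\usepackage{amsfonts,amsmath,amssymb,latexsym,times}
\newtheorem{claim}{Claim}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newenvironment{proof}{\noindent{\bf Proof:}}{~$\dashv$\medskip}
\def\N{\mathbb{N}}
\def\cf{\mathbf{f}}
\def\cb{\mathbf{b}}
\def\cd{\mathbf{d}}
\def\cu{\mathbf{u}}
\def\ser{\mathbf{ser}}
\def\rfl{\mathbf{ref}}
\def\sym{\mathbf{sym}}
\def\tra{\mathbf{tra}}
\def\Cl{\mathcal{C}}
\def\CP{\mathbf{CP}}
\def\SAT{\mathbf{SAT}}
\def\Log{\mathtt{Log}}
\def\Tr{\mathtt{Tr}}
\def\tr{\mathtt{tr}}
\def\st{\mathtt{st}}
\def\row{\mathtt{row}}
\def\col{\mathtt{col}}
\def\imp{\rightharpoonup}
\def\coimp{\leftharpoondown}
\def\hor{\vartriangleright}
\def\ver{\vartriangle}
\def\tle{\trianglelefteq}
\begin{document}
\title{Confluence and the decidability of global consequence for four intuitionistic modal connectives}
\author{Claude}
\date{Autonomous unpublished manuscript}
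\maketitle

\begin{abstract}
We consider the language of Balbiani and Gencer, which has intuitionistic implication, dual implication and four modal connectives.
For every class of frames defined by some of seriality, reflexivity, symmetry, transitivity and the four confluence conditions, we determine whether global consequence from finitely many premises is decidable.
When transitivity is required and symmetry is not, it is decidable if and only if forward and downward confluence are not both required.
When neither transitivity nor symmetry is required, it is decidable if and only if at most one confluence condition is required.
When symmetry is required and transitivity is not, it is decidable if and only if no confluence condition is required.
When both are required, it is decidable.
\end{abstract}
Intuitionistic modal logics.
Dual implication.
Confluence.
Global consequence.
Decidability.
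Well-quasi-orders.
Tilings.

\section{Introduction}

The frames of intuitionistic modal logics (IMLs) carry a preorder $\leq$ and a binary relation $R$.
There are four ways of asking that a square made of two $\leq$-steps and two $R$-steps can be completed from three of its corners.
They are known as forward, backward, downward and upward confluence, and we denote them by $\cf$, $\cb$, $\cd$ and $\cu$.
Fischer Servi~\cite{FS84} assumes $\cf$ and $\cb$.
The local truth conditions of Bo\v{z}i\'c and Do\v{s}en~\cite{BD84} need $\cf$ and $\cd$.
The diamonds of Wijesekera~\cite{Wij90} and P\v{r}enosil~\cite{Pre14} need none of the four.

Balbiani and Gencer~\cite{BG26} have put these two diamonds in one language, together with their duals and with dual implication.
In this language every confluence condition is optional.
One of their arguments against assuming confluence is that it makes decision problems hard to solve.
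They prove the decidability of the logics of all frames, of serial frames and of reflexive frames, and they ask what happens for the other classes.
Behind this lies a general question: which confluence conditions can be combined without losing decidability?

We answer it for global consequence.
Let $P\subseteq\{\ser,\rfl,\sym,\tra\}$ be a set of conditions on $R$ (seriality, reflexivity, symmetry, transitivity), let $X\subseteq\{\cf,\cb,\cd,\cu\}$, and let $\Cl_{P,X}$ be the class of frames that they define.
The {\em consequence problem}\/ of this class is to determine whether a given conclusion is true in all its models in which finitely many given premises are true.
Our main result, Theorem~\ref{thm:main}, says that this problem is decidable exactly in the cases of Table~\ref{tab:main}.

\begin{table}[ht]
\begin{center}
\begin{tabular}{|c|c|}
\hline
$P\cap\{\sym,\tra\}$&the consequence problem of $\Cl_{P,X}$ is decidable\\
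\hline
$\emptyset$&if and only if $X$ has at most one element\\
\hline
$\{\sym\}$&if and only if $X=\emptyset$\\
\hline
$\{\tra\}$&if and only if $\{\cf,\cd\}\not\subseteq X$\\
\hline
$\{\sym,\tra\}$&for all $X$\\
\hline
\end{tabular}
\caption{}\label{tab:main}
\end{center}
\end{table}

The third line takes most of the work.
Forward confluence says that the two diamonds coincide, and downward confluence says that the two boxes coincide~\cite{BG26}.
So, in that line, consequence is undecidable exactly when the four modal connectives collapse into two.
Any other choice of confluence conditions is decidable, including two choices of three conditions.
A comparison with the first line shows that, for seven sets $X$, requiring transitivity turns an undecidable problem into a decidable one.

The closest earlier results concern validity in particular classes.
In the usual language, which has one box, one diamond and no dual implication, the logics $\mathbf{IK}4$ and $\mathbf{IS}4$ correspond to $X=\{\cf,\cb\}$.
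Their decidability was open for about thirty years.
It has been established by Girlando {\em et al.}~\cite{GKMS26}, and for $\mathbf{IK}4$ also by Piazza~\cite{Pia26} and Fern\'andez-Duque~\cite{FD26}.\footnote{For other classes in the usual language, see~\cite{BDFM24,BGGO24,BGT25}.}
It is a special case of Theorem~\ref{thm:main}, although we do not recover the finite model property proved in~\cite{FD26,GKMS26}.
With dual implication, Fern\'andez-Duque, McLean and Zenger~\cite{FMZ23} have proved that validity is decidable when $X=\{\cf,\cd\}$ and $\sym\notin P$.\footnote{See also~\cite[Theorem~6.63]{Zen26}. The difference between local and global consequence in the presence of dual implication is discussed in~\cite{GS20}.}
Theorem~\ref{thm:main} shows that global consequence is undecidable for all these classes.
In classical modal logic, Marx~\cite{Mar99} has proved the undecidability of global consequence in $\mathbf{K}\times\mathbf{K}$.
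Gabelaia {\em et al.} have proved that products of transitive logics such as $\mathbf{K}4$ and $\mathbf{S}4$ are undecidable~\cite{GKWZ05}, whereas certain products with expanding domains are decidable~\cite{GKWZ06}.

As in~\cite{FD11,FD26,GKWZ06,Pia26}, we use Kruskal's theorem to compare the finite trees that can be found in the $R$-future of a point.
Suppose that $\cf$, $\cb$ and $\cu$ hold.
A witness above a point must have a larger future, and finitely many largest futures suffice.
A witness below a point must have a smaller future, and it must also come with a copy of the $R$-past of the point.
Pasts get longer while futures get smaller, so neither maximal nor minimal witnesses can simply be chosen.
The main new step, Proposition~\ref{prop:finite}, shows that finitely many futures suffice all the same.
It yields a countermodel whose points form a regular language.
Searching for such a finite description in parallel with a proof is an idea from the verification of channel systems~\cite{Pac87}, and our patterns are a form of the simple regular expressions used there~\cite{ACBJ04}.

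Sections~\ref{sec:semantics} and~\ref{sec:quasi} present the language and reduce the consequence problem to the existence of quasimodels.
Section~\ref{sec:letters} introduces ranks and letters.
Section~\ref{sec:finite} treats the cases in which we obtain finite models.
Sections~\ref{sec:cert} and~\ref{sec:states} prepare the decidability proof for transitive frames, which is completed in Section~\ref{sec:dec}.
Section~\ref{sec:undec} contains three reductions from the tiling problem, and Section~\ref{sec:class} assembles the classification.

A {\em subword}\/ of a word is obtained by deleting any of its letters, and $\varepsilon$ is the empty word.
In a preorder, a {\em downset}\/ is a downward closed set, and an {\em ideal}\/ is a nonempty downset in which any two elements have an upper bound.
We write ``wqo'' for ``well-quasi-order'' and $R(s)$ for $\{t:\ sRt\}$.

\section{Syntax and semantics}\label{sec:semantics}

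The formulas, frames and models below are those of~\cite{BG26}.

\subsection{Formulas and models}

{\em Formulas}\/ are built from countably many atoms and the constants $\top$, $\bot$ by means of the binary connectives $\vee$, $\wedge$, $\imp$, $\coimp$ and the unary connectives $\lozenge$, $\square$, $\blacklozenge$, $\blacksquare$.
We write ${\rceil}A$ for $A\imp\bot$.
The connectives $\vee$ and $\wedge$ bind more tightly than $\imp$ and $\coimp$.

A {\em frame}\/ $(W,\leq,R)$ consists of a nonempty set, a preorder and a binary relation on it.
A {\em model}\/ also assigns an upward closed subset of $W$ to each atom.
Atoms, $\top$, $\bot$, $\vee$ and $\wedge$ are interpreted pointwise, and
\begin{itemize}
\item $s\models A\imp B$ iff every $t\geq s$ that satisfies $A$ satisfies $B$,
\item $s\models A\coimp B$ iff some $t\leq s$ satisfies $B$ and does not satisfy $A$,
\item $s\models\lozenge A$ iff for some $t\leq s$, some element of $R(t)$ satisfies $A$,
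\item $s\models\square A$ iff for every $t\geq s$, every element of $R(t)$ satisfies $A$,
\item $s\models\blacklozenge A$ iff for every $t\geq s$, some element of $R(t)$ satisfies $A$,
\item $s\models\blacksquare A$ iff for some $t\leq s$, every element of $R(t)$ satisfies $A$.
\end{itemize}
The set of points satisfying a formula is upward closed.

\subsection{Confluences}

For binary relations $H$ and $R$ on a set, we consider the following conditions:
\begin{itemize}
\item[$(\cf)$] if $sHs'$ and $sRt$ then $s'Rt'$ and $tHt'$ for some $t'$,
\item[$(\cb)$] if $sRt$ and $tHt'$ then $sHs'$ and $s'Rt'$ for some $s'$,
\item[$(\cd)$] if $sHs'$ and $s'Rt'$ then $sRt$ and $tHt'$ for some $t$,
\item[$(\cu)$] if $s'Rt'$ and $tHt'$ then $sHs'$ and $sRt$ for some $s$.
\end{itemize}
The class $\Cl_{P,X}$ consists of the frames in which $R$ has the properties in $P$ and the pair $(\leq,R)$ satisfies the conditions in $X$.
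The following facts are immediate.

\begin{proposition}\label{prop:closure}
Each of the four conditions is preserved when $H$ is replaced by its reflexive transitive closure, and when $R$ is replaced by its reflexive closure.
Replacing $H$ by its converse exchanges $\cf$ with $\cd$ and $\cb$ with $\cu$.
If $R$ is symmetric then $\cf$ is equivalent to $\cb$ and $\cd$ is equivalent to $\cu$.
\end{proposition}

Let $X^{\tr}$ be the result of exchanging $\cf$ with $\cd$ and $\cb$ with $\cu$ in $X$.

The {\em product}\/ of a preorder $(U,\leq)$ and a set $Z$ with a binary relation $S$ is the frame on $U\times Z$ in which $\leq$ acts on the first coordinate and $R$ acts as $S$ on the second, the other coordinate being fixed.
A product satisfies all four conditions.
In a model based on it, $\lozenge A$ and $\blacklozenge A$ hold at $s$ iff some element of $R(s)$ satisfies $A$, and $\square A$ holds at $s$ iff all elements of $R(s)$ do.

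\subsection{Consequence}

The {\em signed formula}\/ $(+,A)$ is {\em true}\/ in a model if all points satisfy $A$.
The signed formula $(-,A)$ is {\em true}\/ if no point does.
For a class $\Cl$ of frames, the {\em consequence problem}\/ is:
\begin{description}
\item[$\CP(\Cl)$:] given a finite set of signed formulas (the premises) and a signed formula (the conclusion), determine whether the conclusion is true in every model based on a frame in $\Cl$ in which the premises are true.
\end{description}
Its restriction to the empty set of premises is the membership problem in the logic $\Log(\Cl)$.

Exchange $+$ with $-$, $\top$ with $\bot$, $\vee$ with $\wedge$, $\imp$ with $\coimp$, $\lozenge$ with $\square$ and $\blacklozenge$ with $\blacksquare$.
As shown in~\cite[Section~3]{BG26}, this preserves the truth of signed formulas if one also reverses $\leq$ and complements the valuation.
Hence $\CP(\Cl_{P,X})$ and $\CP(\Cl_{P,X^{\tr}})$ reduce to each other.
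We refer to this fact as {\em duality}.

\section{Quasimodels}\label{sec:quasi}

{\em Classical formulas}\/ are built from atoms with the classical Boolean connectives and three diamonds $\langle\leq\rangle$, $\langle\geq\rangle$, $\langle R\rangle$.
The boxes $[\leq]$, $[\geq]$, $[R]$ are the usual abbreviations.
These formulas are interpreted classically in frames, under arbitrary valuations.
We consider the following problem:
\begin{description}
\item[$\SAT(\Cl)$:] given classical formulas $\chi$ and $\psi$, determine whether, for some frame in $\Cl$ and some valuation, $\chi$ holds everywhere and $\psi$ holds somewhere.
\end{description}

\begin{proposition}\label{prop:re}
If the set of positive instances of $\SAT(\Cl_{P,X})$ is recursively enumerable then $\SAT(\Cl_{P,X})$ and $\CP(\Cl_{P,X})$ are decidable.
\end{proposition}
\begin{proof}
The class $\Cl_{P,X}$ is defined by a first-order sentence.
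By the standard translation and the completeness of first-order logic, the negative instances are recursively enumerable.
Hence $\SAT(\Cl_{P,X})$ is decidable.

Let $A\mapsto A^{*}$ commute with $\top$, $\bot$, $\vee$ and $\wedge$, let $p^{*}=[\leq]p$, and let
\begin{align*}
(A\imp B)^{*}&=[\leq](\neg A^{*}\vee B^{*}),&(A\coimp B)^{*}&=\langle\geq\rangle(\neg A^{*}\wedge B^{*}),\\
(\lozenge A)^{*}&=\langle\geq\rangle\langle R\rangle A^{*},&(\square A)^{*}&=[\leq][R]A^{*},\\
(\blacklozenge A)^{*}&=[\leq]\langle R\rangle A^{*},&(\blacksquare A)^{*}&=\langle\geq\rangle[R]A^{*}.
\end{align*}
Translate $(+,A)$ by $A^{*}$ and $(-,A)$ by $\neg A^{*}$.
The possible truth sets of $[\leq]p$ are exactly the upward closed sets.
Thus an instance of $\CP(\Cl_{P,X})$ is negative iff $(\chi,\psi)$ is positive, where $\chi$ is the conjunction of the translated premises and $\psi$ is the negation of the translated conclusion.
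\end{proof}

{\bf Until the end of Section~\ref{sec:dec}, let $(\chi,\psi)$ be a pair of classical formulas and $\Sigma$ be the set of their subformulas.}

A {\em type}\/ is a subset $\sigma$ of $\Sigma$ that contains $\chi$, respects the Boolean connectives, and contains every $\langle\leq\rangle\varphi\in\Sigma$ and every $\langle\geq\rangle\varphi\in\Sigma$ such that $\varphi\in\sigma$.
For types $\sigma,\tau$, we write
\begin{itemize}
\item $\sigma\tle\tau$ if every $\langle\leq\rangle\varphi\in\tau$ is in $\sigma$ and every $\langle\geq\rangle\varphi\in\sigma$ is in $\tau$,
\item $\sigma\leadsto\tau$ if every $\langle R\rangle\varphi\in\Sigma$ such that $\varphi\in\tau$ is in $\sigma$.
\end{itemize}
The relation $\tle$ is a preorder.
A {\em quasimodel}\/ is a frame together with a function $\ell$ from points to types such that
\begin{description}
\item[(Q1)] $s\leq t$ implies $\ell(s)\tle\ell(t)$, and $sRt$ implies $\ell(s)\leadsto\ell(t)$,
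\item[(Q2)] if $S\in\{\leq,\geq,R\}$ and $\langle S\rangle\varphi\in\ell(s)$ then $sSt$ and $\varphi\in\ell(t)$ for some $t$,
\item[(Q3)] $\psi\in\ell(s)$ for some $s$.
\end{description}

\begin{proposition}\label{prop:quasi}
The pair $(\chi,\psi)$ is a positive instance of $\SAT(\Cl)$ iff there is a quasimodel based on a frame in $\Cl$.
\end{proposition}
\begin{proof}
Given a valuation, let $\ell(s)$ be the set of formulas in $\Sigma$ that hold at $s$.
Given a quasimodel, let $p$ hold at $s$ iff $p\in\ell(s)$.
By induction on $\varphi\in\Sigma$, using (Q1) and (Q2), $\varphi$ holds at $s$ iff $\varphi\in\ell(s)$.
\end{proof}

We regard a quasimodel as a first-order structure with one unary predicate for each type.
It has an $\aleph_{1}$-saturated elementary extension~\cite[Chapter~10]{Hod93}, which is a quasimodel belonging to the same classes $\Cl_{P,X}$.
In such an extension, every finitely satisfiable countable set of first-order conditions, with parameters and with countably many variables, is satisfiable.
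We refer to this property as {\em saturation}.

\section{Trees, ranks and letters}\label{sec:letters}

\subsection{Well-quasi-orders and patterns}

A {\em pattern}\/ over a set $Z$ is a finite sequence of {\em factors}.
Each factor is either an element of $Z$ or a {\em loop}\/ $(z_{1}\cdots z_{k})^{\omega}$, where $k\geq1$ and $z_{1},\ldots,z_{k}\in Z$.
The {\em unfolding}\/ of a pattern $\pi$ is the word of ordinal length obtained by repeating the period of each loop $\omega$ times.
Let $L(\pi)$ be the set of finite subwords of the unfolding.
We distinguish the finitely many {\em written symbols}\/ of $\pi$ from the {\em positions}\/ of its unfolding.
Two patterns have the {\em same shape}\/ if they differ only in the values of their written symbols.
A finite word is a pattern without loops.

We use the following known results.
\begin{description}
\item[(W1)] Finite trees labelled in a finite set form a wqo under label-preserving homeomorphic embedding~\cite{Kru60}.
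They even form a better-quasi-order~\cite{Lav71}, so their downsets form a wqo under inclusion~\cite{NW65}.
\item[(W2)] In a wqo, every downset is a finite union of ideals.
An ideal contained in a finite union of downsets is contained in one of them.
A finite product of wqos is a wqo, and its ideals are the products of ideals.\footnote{See~\cite{GHKKS20}.}
\item[(W3)] If $Q$ is a wqo then so is $Q^{*}$ under the embedding order~\cite{Hig52}.
For every ideal $J$ of $Q^{*}$, there is a pattern $\theta$ over the ideals of $Q$ such that $J$ is the union of the concatenations $I_{1}\cdots I_{m}$, where $(I_{1},\ldots,I_{m})$ ranges over $L(\theta)$~\cite{KP92}.\footnote{The usual statement is that $J$ is a finite concatenation of sets $I\cup\{\varepsilon\}$ and $E^{*}$, with $I$ an ideal and $E$ a downset. When $E$ is the union of the ideals $I_{1},\ldots,I_{k}$, we write the loop $(I_{1}\cdots I_{k})^{\omega}$ for $E^{*}$.}
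\end{description}
In particular, a language over a finite alphabet that is closed under subwords is a finite union of languages $L(\theta)$, and it is regular.

\subsection{Ranks and letters}

In this subsection, fix an $\aleph_{1}$-saturated quasimodel $(W,\leq,R,\ell)$, a transitive relation $S\in\{\leq,R\}$ and a preorder $\sqsubseteq$ on types.

Let $Q$ be the countable set of finite rooted trees labelled by types.
We write $\sigma(\xi_{1},\ldots,\xi_{n})$ for the tree with root label $\sigma$ and immediate subtrees $\xi_{1},\ldots,\xi_{n}$, where $n\geq0$.
Let $\xi\preceq\eta$ if some map from the nodes of $\xi$ to those of $\eta$ preserves the root and the proper descendant relation, and sends each node to a node whose label is $\sqsubseteq$-above its own.
After giving the roots distinguished labels, every homeomorphic embedding is such a map.
Hence, by (W1), $(Q,\preceq)$ is a wqo and its downsets form a wqo under inclusion.

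For $s\in W$, let $\Tr(s)$ be the set of trees that have a map $h$ into $W$ with the following properties: the root goes to $s$, parent-child pairs go to pairs in $S$, and a node $v$ with label $\sigma$ satisfies $\sigma\sqsubseteq\ell(h(v))$.
The {\em rank}\/ and the {\em letter}\/ of $s$ are
\[
\rho(s)=\bigcup\{\Tr(t):\ sSt\},\qquad\lambda(s)=(\ell(s),\rho(s)).
\]
Thus $\sigma(\xi_{1},\ldots,\xi_{n})\in\Tr(s)$ iff $\sigma\sqsubseteq\ell(s)$ and $\xi_{1},\ldots,\xi_{n}\in\rho(s)$.

By a rank or a letter we always mean the rank or the letter of some point.
For $a=\lambda(s)$, we write $\ell(a)$, $\rho(a)$ and $\Tr(a)$ for $\ell(s)$, $\rho(s)$ and $\Tr(s)$.
For letters $a,c$, let $a\sqsubseteq c$ if $\ell(a)\sqsubseteq\ell(c)$ and $\rho(a)\subseteq\rho(c)$.
Let $\Gamma_{D}$ be the finite set of letters of rank $D$.

\begin{proposition}\label{prop:basic}
\begin{enumerate}
\item Each $\Tr(s)$ is an ideal of $Q$ and each rank is a downset.
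There is no infinite strictly decreasing sequence of ranks.
\item If $sSt$ then $\rho(t)\subseteq\rho(s)$.
\item $a\sqsubseteq c$ iff $\Tr(a)\subseteq\Tr(c)$.
\item For each tree $\xi$, the conditions $\xi\in\Tr(x)$ and $\xi\in\rho(x)$ are first-order.
For each letter $a$, the condition $\lambda(x)=a$ is a countable conjunction of first-order conditions.
\end{enumerate}
\end{proposition}
\begin{proof}
$\mathbf{1)}$~Since $S$ is transitive, composing maps shows that $\Tr(s)$ is a downset.
It contains the one-node tree $\ell(s)$.
Given two of its members, put all their immediate subtrees under a root labelled $\ell(s)$.
This gives an upper bound in $\Tr(s)$.
Ranks are unions of downsets, and the downsets of $Q$ form a wqo.
$\mathbf{2)}$~By the transitivity of $S$.
$\mathbf{3)}$~From left to right, use the description of $\Tr(s)$ above.
From right to left, consider the one-node tree $\ell(a)$ and the trees $\ell(a)(\xi)$ for $\xi\in\rho(a)$.
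$\mathbf{4)}$~Quantify existentially over the images of the nodes of $\xi$.
A rank is specified by saying, for each tree, whether it belongs to it.
\end{proof}

A subset $U_{0}$ of a set $U\subseteq W$ {\em dominates}\/ $U$ if for all $s\in U$ there is $s_{0}\in U_{0}$ such that $\lambda(s)\sqsubseteq\lambda(s_{0})$.

\begin{proposition}[Domination Property]\label{prop:dom}
Let $U\subseteq W$ be definable with parameters.
\begin{enumerate}
\item Every ideal contained in $\bigcup\{\Tr(s):\ s\in U\}$ is contained in $\Tr(s)$ for some $s\in U$.
\item Some finite subset of $U$ dominates $U$.
\item If $\lambda(s)\sqsubseteq\lambda(s')$ and $sSt$ then $s'St'$ and $\lambda(t)\sqsubseteq\lambda(t')$ for some $t'$.
\end{enumerate}
\end{proposition}
\begin{proof}
$\mathbf{1)}$~Let $I$ be such an ideal.
Finitely many members of $I$ have an upper bound in $I$, which lies in $\Tr(s)$ for some $s\in U$.
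Hence the conditions $x\in U$ and $\xi\in\Tr(x)$, for $\xi\in I$, are finitely satisfiable.
Apply saturation.

$\mathbf{2)}$~By (W2), the union in Item~1 is a union of ideals $I_{1},\ldots,I_{n}$.
Choose $s_{j}\in U$ with $I_{j}\subseteq\Tr(s_{j})$.
For $s\in U$, the ideal $\Tr(s)$ is contained in some $I_{j}$, and then $\lambda(s)\sqsubseteq\lambda(s_{j})$.

$\mathbf{3)}$~We have $\Tr(t)\subseteq\rho(s)\subseteq\rho(s')$.
Apply Item~1 to the set of $S$-successors of $s'$.
\end{proof}

\section{Finite quasimodels}\label{sec:finite}

The first result of this section is an ordinary filtration.

\begin{proposition}\label{prop:filtration}
Suppose that either $\tra\notin P$ and $X=\emptyset$, or $\{\sym,\tra\}\subseteq P$.
If there is a quasimodel based on a frame in $\Cl_{P,X}$ then there is a finite one.
\end{proposition}
\begin{proof}
Identify $s$ and $t$ when $\ell(s)=\ell(t)$ and the same types occur in $R(s)$ and in $R(t)$.
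On the finite quotient, let $R'$ and $H$ be the images of $R$ and $\leq$, and let $\leq'$ be the reflexive transitive closure of $H$.
Conditions (Q1)--(Q3) hold, and $R'$ inherits seriality, reflexivity and symmetry from $R$.
This settles the first case.

In the second case, $sRt$ implies $R(s)=R(t)$.
Suppose $[s]R'[t]$.
Then the type $\ell(t)$ occurs in $R(s)$, and the same types occur in $R(s)$ and $R(t)$.
Any element of $R(s)$ of type $\ell(t)$ therefore belongs to $[t]$.
So every $R'$-step from $[s]$ is the image of an $R$-step from $s$ itself.
It follows that $R'$ is transitive and that $(H,R')$ inherits $\cf$ and $\cd$ from $(\leq,R)$.
Proposition~\ref{prop:closure} gives the rest.
\end{proof}

\begin{proposition}\label{prop:single}
Suppose that $P\subseteq\{\ser,\rfl\}$ and that $X$ is $\{\cf\}$ or $\{\cb\}$.
If there is a quasimodel based on a frame in $\Cl_{P,X}$ then there is a finite one.
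\end{proposition}
\begin{proof}
Take an $\aleph_{1}$-saturated quasimodel.
Define letters with $\leq$ as $S$ and with equality as the preorder on types.
For each letter $a$, choose a point $s_{a}$ with $\lambda(s_{a})=a$ and a finite set dominating $\{t:\ s_{a}\leq t\}$.
Call the letters of the elements of this finite set the {\em children}\/ of $a$.
Their ranks are contained in $\rho(a)$.
By well-founded induction on $D$, the closure of $\Gamma_{D}$ under taking children is finite.

The letters form a wqo under $\sqsubseteq$, and some finite set dominates $W$.
Hence there is a finite set $N$ of letters, closed under taking children, such that every letter is $\sqsubseteq$-above a member of $N$ and $\sqsubseteq$-below a member of $N$.
For $a,c\in N$, let $a\leq'c$ iff $\Tr(c)\subseteq\rho(a)$.
By Proposition~\ref{prop:dom},
\begin{itemize}
\item[(i)] if $a\leq'c$ and $a\sqsubseteq\lambda(s)$ then $c\sqsubseteq\lambda(t)$ for some $t\geq s$,
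\item[(ii)] if $s\leq t$ and $\lambda(s)\sqsubseteq a\in N$ then $a\leq'c$ and $\lambda(t)\sqsubseteq c$ for some $c\in N$.
\end{itemize}
In (ii), $c$ can be taken among the children of $a$.
The relation $\leq'$ is reflexive because $\leq$ is.
By (i) applied to $s_{a}$, $a\leq'c$ implies $\rho(c)\subseteq\rho(a)$ and $\ell(a)\tle\ell(c)$.
In particular $\leq'$ is transitive.

If $X=\{\cf\}$, let $aR'c$ iff there are $s,t$ such that $sRt$, $a\sqsubseteq\lambda(s)$ and $\lambda(t)\sqsubseteq c$.
Suppose that this holds and $a\leq'a'$.
By (i), there is $s'\geq s$ with $a'\sqsubseteq\lambda(s')$.
By $\cf$, there is $t'\geq t$ with $s'Rt'$.
By (ii), there is $c'\in N$ with $c\leq'c'$ and $\lambda(t')\sqsubseteq c'$.
Then $a'R'c'$, which proves $\cf$.

If $X=\{\cb\}$, let $aR'c$ iff there are $s,t$ such that $sRt$, $\lambda(s)\sqsubseteq a$ and $c\sqsubseteq\lambda(t)$.
The same three steps, with (i) applied to $c$ and (ii) applied to $a$, prove $\cb$.

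In both cases, $\sqsubseteq$-comparable letters have the same type, so (Q1) and (Q3) hold.
For $a\in N$ and $t\in R(s_{a})$, the choice of $N$ gives $c\in N$ with $aR'c$ and $\ell(c)=\ell(t)$.
This proves (Q2) for $R'$ and shows that seriality is preserved.
Reflexivity is preserved because $s_{a}Rs_{a}$ gives $aR'a$.
Condition (Q2) for $\leq'$ follows from (ii).
Finally, if $t\leq s_{a}$ and $\lambda(t)\sqsubseteq c\in N$ then $\Tr(a)\subseteq\rho(t)\subseteq\rho(c)$, so $c\leq'a$.
This proves (Q2) for $\geq'$.
\end{proof}

\section{Certificates}\label{sec:cert}

In this section, $X\subseteq\{\cf,\cb,\cu\}$.

Consider a finite alphabet $\Gamma$, a function $\ell$ from $\Gamma$ to types, a binary relation $\sqsubseteq$ on $\Gamma$ such that $a\sqsubseteq a'$ implies $\ell(a)\tle\ell(a')$, and a language $L\subseteq\Gamma^{*}$ closed under subwords.
For words, $w\sqsubseteq w'$ means that $w$ and $w'$ have the same length and are related letter by letter.
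For $w\neq\varepsilon$, $\ell(w)$ is the type of the last letter of $w$.
These data form an {\em $X$-certificate}\/ if, for all nonempty $w\in L$ and all $a,c\in\Gamma$,
\begin{description}
\item[(C1)] some one-letter word of $L$ has $\psi$ in its type, and $ac\in L$ implies $\ell(a)\leadsto\ell(c)$,
\item[(C2)] if $\langle R\rangle\varphi\in\ell(w)$ then $wc'\in L$ and $\varphi\in\ell(c')$ for some $c'\in\Gamma$,
\item[(C3)] if $\cf\in X$, $ac\in L$ and $a\sqsubseteq a'$, where $a'$ is the last letter of $w$, then $wc'\in L$ and $c\sqsubseteq c'$ for some $c'\in\Gamma$,
\item[(C4)] if $\langle\leq\rangle\varphi\in\ell(w)$, and either $\cb\in X$ or $|w|=1$, then $w\sqsubseteq w'$ and $\varphi\in\ell(w')$ for some $w'\in L$,
\item[(C5)] if $\langle\geq\rangle\varphi\in\ell(w)$, and either $\cu\in X$ or $|w|=1$, then $w'\sqsubseteq w$ and $\varphi\in\ell(w')$ for some $w'\in L$.
\end{description}

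\begin{proposition}\label{prop:certre}
The set of pairs $(\chi,\psi)$ that have an $X$-certificate is recursively enumerable.
\end{proposition}
\begin{proof}
The language of a certificate is regular, so we may enumerate candidates in which $L$ is given by a finite automaton.
Closure under subwords and (C1)--(C5) amount to finitely many membership tests and inclusions between regular languages.
These languages are effectively obtained from $L$ by Boolean operations with regular languages, subword closure, quotients by a letter and letter-to-letter substitutions.
\end{proof}

\begin{proposition}\label{prop:certsound}
If there is an $X$-certificate then there is a quasimodel based on a frame in $\Cl_{\{\tra\},X}$.
\end{proposition}
\begin{proof}
Let $W=L\setminus\{\varepsilon\}$, labelled by $\ell$.
Let $wRv$ iff $w$ is a proper prefix of $v$.
This relation is transitive.
Let $wHw'$ iff
\begin{itemize}
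\item the suffixes $v$ of $w$ and $v'$ of $w'$ of length $\min(|w|,|w'|)$ satisfy $v\sqsubseteq v'$,
\item $|w|\leq|w'|$ if $\cb\in X$, and $|w|\geq|w'|$ if $\cu\in X$.
\end{itemize}
Let $\leq$ be the reflexive transitive closure of $H$.
By Proposition~\ref{prop:closure}, it suffices to check the conditions in $X$ for $(H,R)$.

Suppose $\cf\in X$, $wHw'$ and $wc\in L$.
If $a$ is the last letter of $w$ then $ac\in L$.
By (C3) applied to $w'$, there is $c'$ with $w'c'\in L$ and $c\sqsubseteq c'$.
Then $wc\,H\,w'c'$.
Iterating this step proves $\cf$.

Suppose $\cb\in X$, $wRv$ and $vHv'$.
Remove the last $|v|-|w|$ letters of $v'$.
Since $|v|\leq|v'|$, the resulting word $w'$ is nonempty.
Moreover $wHw'$ and $w'Rv'$.
This proves $\cb$, and the argument for $\cu$ is symmetric.

Conditions (Q1) and (Q3) follow from (C1), closure under subwords and the transitivity of $\tle$.
Condition (Q2) for $R$ is (C2).
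Let $\langle\leq\rangle\varphi\in\ell(w)$.
Apply (C4) to $w$ if $\cb\in X$, and to the last letter of $w$ otherwise.
In both cases the word $w'$ obtained satisfies $wHw'$ and $\varphi\in\ell(w')$.
The argument for $\langle\geq\rangle\varphi$ uses (C5) in the same way.
\end{proof}

\section{Chains, states and cuts}\label{sec:states}

{\bf In this section, $\cf\in X\subseteq\{\cf,\cb,\cu\}$ and $(W,\leq,R,\ell)$ is an $\aleph_{1}$-saturated quasimodel based on a frame in $\Cl_{\{\tra\},X}$.
Letters are defined with $R$ as $S$ and with $\tle$ as the preorder on types.}

There may be infinitely many letters.
Our aim is to select finitely many from which a certificate can be made.

\begin{proposition}\label{prop:mono}
If $s\leq s'$ then $\lambda(s)\sqsubseteq\lambda(s')$.
\end{proposition}
\begin{proof}
We show by induction on $\xi$ that, whenever $s\leq s'$, $\xi\in\Tr(s)$ implies $\xi\in\Tr(s')$.
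The root label is handled by (Q1).
Each immediate subtree of $\xi$ lies in $\Tr(t)$ for some $t\in R(s)$.
By $\cf$, there is $t'\in R(s')$ with $t\leq t'$, and the induction hypothesis applies.
\end{proof}

\subsection{Chains and real patterns}

A {\em chain}\/ is a family $(s_{i})$ of points, indexed by a countable ordinal, such that $s_{i}Rs_{j}$ whenever $i<j$.
A pattern over the set of letters is {\em real}\/ if its unfolding is $(\lambda(s_{i}))$ for some chain $(s_{i})$.
By saturation and Proposition~\ref{prop:basic}, a pattern $\pi$ is real iff all words in $L(\pi)$ are real.
Ranks weakly decrease along a real pattern.
In particular, the rank is constant within each of its loops.

\begin{proposition}[Lifting Property]\label{prop:lift}
Let $(s_{i})$ be a chain with a last element $s$.
If $\cb\in X$ and $s\leq s'$ then there is a chain $(s'_{i})$, with the same indices and with last element $s'$, such that $s_{i}\leq s'_{i}$ for all $i$.
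The same holds with $\cu$ and $\geq$ in place of $\cb$ and $\leq$.
\end{proposition}
\begin{proof}
For a finite chain, apply the confluence condition repeatedly, starting from the end, and use transitivity.
The general case follows by saturation.
\end{proof}

\begin{proposition}[Thinning Property]\label{prop:thin}
Let $\theta$ be a pattern over any set and $(s_{i})$ be a chain indexed by its positions.
There is a real pattern of the same shape in which each written letter is $\lambda(s_{i})$ for some position $i$ arising from the corresponding written symbol of $\theta$.
\end{proposition}
\begin{proof}
Along the positions of a loop, the ranks $\rho(s_{i})$ weakly decrease, so they are eventually constant.
There are finitely many letters of a given rank.
Hence infinitely many repetitions of the period carry the same tuple of letters.
Keep only these repetitions, and do the same for every loop.
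\end{proof}

The next result provides all the upward witnesses at once.

\begin{proposition}\label{prop:seeds}
For every type $\tau$, there is a finite set $\Pi_{\tau}$ of nonempty real patterns with the following property.
For every nonempty real finite word $w$ with $\ell(w)=\tau$, there are $\pi\in\Pi_{\tau}$ and $w'\in L(\pi)$ such that $w\sqsubseteq w'$ and $\ell(w')=\tau$.
\end{proposition}
\begin{proof}
For a real word $w=a_{1}\cdots a_{n}a$ with $\ell(a)=\tau$, let $J(w)$ be the downward closure in $Q^{*}\times Q$ of
\[
\{(\xi_{1}\cdots\xi_{n},\xi):\ \xi_{1}\in\Tr(a_{1}),\ldots,\xi_{n}\in\Tr(a_{n}),\ \xi\in\Tr(a)\}.
\]
This is an ideal.
By (W2), the union $E$ of all the $J(w)$ is a finite union of ideals $J\times I$.
Consider one of them, and let $\theta$ be a pattern describing $J$ as in (W3).

Take a variable $x_{i}$ for each position $i$ of the pattern $\theta I$.
Require that $(x_{i})$ be a chain, that its last element have type $\tau$, and that $\xi\in\Tr(x_{i})$ for each tree $\xi$ in the ideal at position $i$.
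A finite set of these conditions mentions finitely many positions, among which we include the last.
By taking upper bounds, we may assume that it mentions one tree at each of them.
These trees form an element of $J\times I$, hence of some $J(w)$.
The conditions are therefore satisfied by a subchain, containing the last element, of a chain realizing $w$.

By saturation and Proposition~\ref{prop:thin}, there is a real pattern $\pi_{0}c$ of the same shape as $\theta I$ with the following properties: $\ell(c)=\tau$, and each written ideal of $\theta I$ is contained in $\Tr(c')$, where $c'$ is the corresponding letter.
Let $\Pi_{\tau}$ contain one such pattern for each $J\times I$.

Now let $w=a_{1}\cdots a_{n}a$ be real, with $\ell(a)=\tau$.
The ideal $J(w)$ is contained in some $J\times I$, with associated pattern $\pi_{0}c$.
Hence the ideal $\Tr(a_{1})\times\cdots\times\Tr(a_{n})\times\Tr(a)$ of $Q^{n+1}$ is covered by the downsets $\Tr(c_{1})\times\cdots\times\Tr(c_{n})\times\Tr(c)$, where $c_{1}\cdots c_{n}\in L(\pi_{0})$.
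There are finitely many such words of length $n$, so one of these downsets suffices.
By Proposition~\ref{prop:basic}, the word $w'=c_{1}\cdots c_{n}c$ is as required.
\end{proof}

\subsection{States and cuts}

A {\em state}\/ is a pair $(\pi,D)$, where $\pi$ is a real pattern, possibly empty, and $D$ is a rank strictly contained in every rank occurring in $\pi$.
Let
\[
K(\pi,D)=\{v\in\Gamma_{D}^{*}:\ \pi v\text{ is real}\},\qquad L(\pi,D)=L(\pi)\,K(\pi,D).
\]
Both languages are closed under subwords, and $L(\pi,D)$ consists of real words over a finite alphabet.
Thus a state fixes the part of the past that has rank larger than $D$ and allows every real continuation of rank $D$.

For a nonempty real pattern $\kappa$, let $\st(\kappa)$ be the state $(\pi,D)$, where $D$ is the rank of the last factor of $\kappa$ and $\pi$ consists of the factors of $\kappa$ of rank different from $D$.
Since subchains of chains are chains,
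\begin{equation}\label{eq:st}
L(\kappa)\subseteq L(\st(\kappa)).
\end{equation}

For each state $(\pi,D)$, use (W2) and (W3) to fix patterns $\theta_{1},\ldots,\theta_{r}$ over $\Gamma_{D}$ such that $K(\pi,D)=L(\theta_{1})\cup\cdots\cup L(\theta_{r})$.
Each written letter $a$ of each $\theta_{j}$ determines a pattern $\theta'$ as follows.
If $a$ is a factor by itself, $\theta'$ is the prefix of $\theta_{j}$ ending with that factor.
If $a$ belongs to a loop, $\theta'$ is the prefix ending with that loop, followed by $a$.
The patterns $\pi\theta'$ are the {\em cuts}\/ of the state.
There are finitely many of them, and each ends with a single letter.
They are real, because $L(\pi\theta')\subseteq L(\pi,D)$.
By construction,
\begin{itemize}
\item[$(\ast)$] every word in $L(\pi,D)\setminus L(\pi)$ occurs as a subword of the unfolding of a cut of $(\pi,D)$, with its last letter at the last position.
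\end{itemize}

For each cut $\kappa$, we make the following choices.
\begin{itemize}
\item Fix a chain realizing $\kappa$, and let $s_{\kappa}$ be its last element.
\item Fix a finite set $Y_{\kappa}\subseteq R(s_{\kappa})$ that dominates $R(s_{\kappa})$ and contains, for each $\langle R\rangle\varphi\in\ell(s_{\kappa})$, a point with $\varphi$ in its type.
For $y\in Y_{\kappa}$, the pattern $\kappa\lambda(y)$ is real by transitivity.
\item For each $\langle\geq\rangle\varphi\in\ell(s_{\kappa})$, choose $s'\leq s_{\kappa}$ with $\varphi\in\ell(s')$.
If $\cu\notin X$, let $\kappa^{\varphi}$ be the one-letter pattern $\lambda(s')$.
If $\cu\in X$, let $\kappa^{\varphi}$ be a real pattern of the same shape as $\kappa$, ending with $\lambda(s')$, whose written letters are $\sqsubseteq$-below the corresponding letters of $\kappa$.
It exists by Propositions~\ref{prop:mono}, \ref{prop:lift} and~\ref{prop:thin}.
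\end{itemize}
The {\em successors}\/ of a state $(\pi,D)$ are the following finitely many states:
\begin{description}
\item[(S1)] $\st(\pi)$, if $\pi$ is nonempty,
\item[(S2)] $\st(\kappa\lambda(y))$, for each of its cuts $\kappa$ and each $y\in Y_{\kappa}$,
\item[(S3)] $\st(\kappa^{\varphi})$, for each of its cuts $\kappa$ and each $\langle\geq\rangle\varphi\in\ell(s_{\kappa})$.
\end{description}

\begin{proposition}[Finiteness Property]\label{prop:finite}
From any state, only finitely many states can be reached by repeatedly taking successors.
\end{proposition}
\begin{proof}
Let $(\pi,D)$ be a state.
Let $D_{1}\supsetneq\cdots\supsetneq D_{m-1}$ be the ranks occurring in $\pi$, let $n_{i}$ be the number of written letters of $\pi$ of rank $D_{i}$, and let $D_{m}=D$.
The {\em signature}\/ of the state is
\[
(D_{1},n_{1},\ldots,D_{m-1},n_{m-1},D_{m}).
\]
Since each $\Gamma_{D_{i}}$ is finite, only finitely many states have a given signature.
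We compare ranks by inclusion and numbers as usual.

\begin{claim}\label{claim:sig}
Consider a state and one of its successors.
Either one signature is a prefix of the other, or the successor has the smaller entry at the first place where the signatures differ.
\end{claim}
\begin{proof}
In (S1), the signature is shortened.
In (S2), the successor is $(\pi,D)$ if $\rho(y)=D$.
Otherwise it is $(\kappa,\rho(y))$, and the signature is extended.
In (S3) with $\cu\notin X$, the new signature is $(D')$ for some $D'\subseteq D_{m}\subseteq D_{1}$.

Consider (S3) with $\cu\in X$.
Each factor of $\kappa^{\varphi}$ has a rank contained in that of the corresponding factor of $\kappa$.
If all these ranks are equal, the signature is unchanged.
Otherwise, take the first factor whose rank drops, say from $D_{i}$ to $D'\subsetneq D_{i}$.
All later factors of $\kappa^{\varphi}$ have ranks contained in $D'$.
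Hence the new signature begins with $D_{1},n_{1},\ldots,D_{i-1},n_{i-1}$.
If this factor is the first of rank $D_{i}$ in $\kappa$, the next entry is $D'$.
If it is not, the next entries are $D_{i}$ and a number $n'$.
In that case, either $i<m$ and $n'<n_{i}$, or $i=m$ and the old signature is a prefix of the new one.
\end{proof}

Suppose that infinitely many states are reachable.
By K\H{o}nig's Lemma, there is an infinite sequence of pairwise distinct states, each a successor of the previous one.
We show by induction on $j$ that, from some index on, their signatures all have at least $j$ entries and agree on the first $j$.

This is trivial for $j=0$.
Assume it for $j$.
Only finitely many states have the common prefix of length $j$ as their whole signature.
Hence, from some later index on, all signatures have at least $j+1$ entries.
By Claim~\ref{claim:sig}, the entry at place $j+1$ then weakly decreases.
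Ranks and numbers are well-founded, so this entry is eventually constant.

The eventual values at the odd places form an infinite strictly decreasing sequence of ranks.
This contradicts Proposition~\ref{prop:basic}.
\end{proof}

\section{Decidability}\label{sec:dec}

\begin{proposition}\label{prop:certcomplete}
Let $X\subseteq\{\cf,\cb,\cu\}$.
If there is a quasimodel based on a frame in $\Cl_{\{\tra\},X}$ then there is an $X$-certificate.
\end{proposition}
\begin{proof}
Suppose first that $\cf\notin X$.
Let $\Gamma$ be the set of types, each labelled by itself, and let $\sqsubseteq$ be $\tle$.
Let $L$ consist of the words $\ell(s_{1})\cdots\ell(s_{n})$ such that $s_{1}R\cdots Rs_{n}$, where $n\geq0$.
It is closed under subwords by transitivity.
Conditions (C1) and (C2) follow from (Q1)--(Q3), and (C3) is vacuous.
For (C4) and (C5), take a witness for $s_{n}$ and, if $n>1$, apply $\cb$ or $\cu$ backwards along the path.

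Suppose now that $\cf\in X$.
We may assume that the quasimodel is $\aleph_{1}$-saturated, and we use the notation of Section~\ref{sec:states}.
Let $\mathcal{S}$ be the set of states reachable from the states $\st(\pi)$, where $\tau$ is a type and $\pi\in\Pi_{\tau}$.
It is finite by Proposition~\ref{prop:finite}.
Let $L$ be the union of the languages $L(\pi,D)$ for $(\pi,D)\in\mathcal{S}$.
Let $\Gamma$ be the finite set of letters occurring in $L$, with their types and their preorder $\sqsubseteq$.
The language $L$ is closed under subwords and consists of real words.
By~\eqref{eq:st}, it contains $L(\pi)$ for every $\pi\in\Pi_{\tau}$.

Condition (C1) follows from (Q1), (Q3) and Proposition~\ref{prop:seeds}.
For (C4), realize $w$ by a chain and take a witness above its last element.
Apply Proposition~\ref{prop:lift} if $|w|>1$.
By Proposition~\ref{prop:mono}, we obtain a real word $w''$ with $w\sqsubseteq w''$ and $\varphi\in\ell(w'')$.
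Proposition~\ref{prop:seeds} gives $w'\in L$ with $w''\sqsubseteq w'$ and $\ell(w')=\ell(w'')$.

For the remaining conditions, let $w\in L$ be nonempty.
Choose $(\pi,D)\in\mathcal{S}$ with $w\in L(\pi,D)$ and with as few factors in $\pi$ as possible.
Then $w\notin L(\pi)$, for otherwise $\st(\pi)$ would be a better choice, by (S1) and~\eqref{eq:st}.
By $(\ast)$, $w$ occurs in the unfolding of a cut $\kappa$ with its last letter at the last position.
So the last letter of $w$ is $\lambda(s_{\kappa})$.

By (S2) and~\eqref{eq:st}, $w\lambda(y)\in L$ for all $y\in Y_{\kappa}$.
This gives (C2).
For (C3), suppose $ac\in L$ and $a\sqsubseteq\lambda(s_{\kappa})$.
Since $ac$ is real, Proposition~\ref{prop:dom} gives $t\in R(s_{\kappa})$ with $c\sqsubseteq\lambda(t)$.
Choose $y\in Y_{\kappa}$ with $\lambda(t)\sqsubseteq\lambda(y)$, and let $c'=\lambda(y)$.

For (C5), let $\langle\geq\rangle\varphi\in\ell(w)$.
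If $\cu\in X$, let $w'$ be the word read in the unfolding of $\kappa^{\varphi}$ at the positions where $w$ occurs in that of $\kappa$.
If $\cu\notin X$ and $|w|=1$, let $w'=\kappa^{\varphi}$.
In both cases $w'\sqsubseteq w$ and $\varphi\in\ell(w')$.
By (S3) and~\eqref{eq:st}, $w'\in L$.
\end{proof}

\begin{proposition}\label{prop:transdec}
Suppose $\tra\in P$, $\sym\notin P$ and $\{\cf,\cd\}\not\subseteq X$.
Then $\SAT(\Cl_{P,X})$ and $\CP(\Cl_{P,X})$ are decidable.
\end{proposition}
\begin{proof}
Exchanging $\langle\leq\rangle$ with $\langle\geq\rangle$ reduces $\SAT(\Cl_{P,X})$ to $\SAT(\Cl_{P,X^{\tr}})$.
So we may assume $\cd\notin X$.
By Propositions~\ref{prop:quasi}, \ref{prop:certre}, \ref{prop:certsound} and~\ref{prop:certcomplete}, the positive instances of $\SAT(\Cl_{\{\tra\},X})$ are recursively enumerable.

The other cases reduce to this one.
Seriality is imposed by adding the conjunct $\langle R\rangle\top$ to $\chi$.
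For reflexivity, replace recursively each $\langle R\rangle\varphi$ by $\varphi\vee\langle R\rangle\varphi$.
This amounts to evaluating the original formulas on the reflexive closure of $R$.
That closure is transitive, and it satisfies $X$ by Proposition~\ref{prop:closure}.
We conclude by Proposition~\ref{prop:re}.
\end{proof}

\section{Undecidability}\label{sec:undec}

\subsection{Tilings}

A {\em tile system}\/ is a finite set $T$ with two binary relations $\hor$ and $\ver$.
A {\em tiling}\/ is a function $F:\N\times\N\longrightarrow T$ such that $F(k,n)\hor F(k,n+1)$ and $F(k,n)\ver F(k+1,n)$ for all $k,n$.
Whether a tile system has a tiling is undecidable~\cite{Ber66}.

Let $0^{+}=1$, $1^{+}=2$, $2^{+}=3$ and $3^{+}=1$.
After replacing $T$ by $T\times\mathbb{Z}_{3}\times\{0,1,2,3\}$, we may assume that each tile $t$ has colours $\row(t)\in\mathbb{Z}_{3}$ and $\col(t)\in\{0,1,2,3\}$ such that
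\begin{itemize}
\item if $t\hor t'$ then $\row(t')=\row(t)$ and $\col(t')=\col(t)^{+}$,
\item if $t\ver t'$ then $\row(t')=\row(t)+1$ and $\col(t')=\col(t)$,
\item if there is a tiling then there is a {\em normal}\/ one, in which $\col(F(k,n))=0$ iff $n=0$.
\end{itemize}
Consequently, the identity, $\hor$, $\ver$ and the converses of $\hor$ and $\ver$ are pairwise disjoint.

The {\em comb}\/ is the tree with vertex set $\N\times\N$, with {\em tooth edges}\/ from $(k,n)$ to $(k,n+1)$ and with {\em spine edges}\/ from $(k,0)$ to $(k+1,0)$.

In each reduction we construct premises and a conclusion that have a countermodel in the given class iff $T$ has a tiling.
All of them have the sign $+$, which we omit.
Notice that $A\imp B$ is true in a model iff every point satisfying $A$ satisfies $B$.

\subsection{Forward and downward confluence}

The first reduction has to work when $R$ is transitive, so an $R$-step cannot stand for a step in the grid.
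We lay out the comb along zigzags of $\leq$ and use $R$ to move a marker along each tooth.

\begin{proposition}\label{prop:undec1}
Suppose $\sym\notin P$ and $\{\cf,\cd\}\subseteq X$.
Then $\CP(\Cl_{P,X})$ is undecidable.
\end{proposition}
\begin{proof}
A {\em label}\/ is a triple $(t,m,e)$ consisting of a tile $t$, a {\em message}\/ $m\in T\cup\{\infty\}$ and a {\em phase}\/ $e\in\{0,1,2\}$.
We require $m=t$ if $e=1$, and $e\neq2$ if $\col(t)=0$.
For labels $\alpha=(t,m,e)$ and $\beta=(t',m',e')$, let
\begin{itemize}
\item $\alpha\hor\beta$ iff $t\hor t'$, $m=m'$ and $(e,e')\in\{(0,0),(0,1),(1,2),(2,2)\}$,
\item $\alpha\ver\beta$ iff $t\ver t'$, $\col(t)=0$, and either $m\ver m'$ or $m=m'=\infty$,
\item $\alpha\ll\beta$ iff $t=t'$ and $e\leq e'$.
\end{itemize}
Take an atom $p_{\alpha}$ for each label, and let $O_{\alpha}=\bigvee_{\beta\neq\alpha}p_{\beta}$.
A point {\em has label $\alpha$}\/ if it satisfies $p_{\alpha}$ and does not satisfy $O_{\alpha}$.
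The premises are, for all labels $\alpha=(t,m,e)$, $\beta$ and $\gamma$:
\begin{description}
\item[(A1)] $p_{\alpha}\wedge p_{\beta}\imp\bot$, if $\alpha\neq\beta$ and they are not related by $\hor$ or $\ver$ in either direction,
\item[(A2)] $p_{\alpha}\wedge{\rceil}\bigvee_{\alpha\hor\delta}(O_{\delta}\coimp p_{\delta})\imp O_{\alpha}$,
\item[(A3)] $p_{\alpha}\wedge{\rceil}\bigvee_{\alpha\ver\delta}(O_{\delta}\coimp p_{\delta})\imp O_{\alpha}$, if $\col(t)=0$,
\item[(A4)] $p_{\alpha}\imp O_{\alpha}\vee\square\bigvee_{\alpha\ll\delta}p_{\delta}$,
\item[(A5)] $p_{\alpha}\wedge\lozenge(p_{\beta}\wedge p_{\gamma})\imp O_{\alpha}$, if $\beta\neq\gamma$,
\item[(A6)] $p_{\alpha}\imp O_{\alpha}\vee\blacklozenge p_{(t,t,1)}$, if $e=0$.
\end{description}
The conclusion is the conjunction of the formulas $p_{\alpha}\imp O_{\alpha}$ for $\alpha=(t,\infty,0)$ with $\col(t)=0$.
It fails to be true iff some point has such a label.

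Suppose that $F$ is a normal tiling.
Order the vertices and edges of the comb by putting each edge above its two ends.
Take the product of this order with $(\N\cup\{\infty\},\geq)$.
Its relation $R$ is reflexive and transitive, so it belongs to $\Cl_{P,X}$.
Give the point $((k,n),j)$ the label $(F(k,n),F(k,j),e)$.
Here $F(k,\infty)=\infty$, and $e$ is $0$, $1$ or $2$ according as $n<j$, $n=j$ or $n>j$.
At an edge, make the atoms of both ends true.
Then (A1) holds.
Points over edges satisfy every $O_{\alpha}$, so (A2)--(A6) need only be checked over vertices.
There, (A2) and (A3) are witnessed by the outgoing edges.
Premises (A4) and (A5) hold because $R$ fixes the vertex and does not increase $j$.
Premise (A6) is witnessed by $j=n$.
The conclusion fails at $((0,0),\infty)$.

Conversely, consider a countermodel satisfying $\cf$ and $\cd$.
Call two points {\em adjacent}\/ if they have a common upper bound.
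A {\em placement}\/ is a function $g$ from the vertices of the comb to labelled points such that the ends of each edge go to adjacent points.
Their labels must be related by $\hor$ for a tooth edge and by $\ver$ for a spine edge.

By (A2), a point with label $\alpha$ is adjacent to a point with some label $\delta$ such that $\alpha\hor\delta$.
By (A3), the same holds for $\ver$ when the tile of $\alpha$ has column colour $0$.
Starting from a point with a label $(t,\infty,0)$ where $\col(t)=0$, we obtain a placement $g_{\infty}$ all of whose messages are $\infty$.
Let $F(k,n)$ be the tile of $g_{\infty}(k,n)$.
Then $F(k,n)\hor F(k,n+1)$.
Moreover $\col(F(k,n))$ depends only on $n$, and it differs for consecutive values of $n$.
From now on we consider only placements whose tiles are given by $F$.

In a placement $g$, the phases along tooth $k$ are either all $0$ or of the form $0^{n}122\cdots$.
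Let $\mu_{k}(g)$ be $\infty$ in the first case and $n$ in the second.
Thus $\mu_{k}(g_{\infty})=\infty$.
Messages are constant along each tooth, and they are compared across spine edges.
Hence, if $\mu_{k}(g)$ and $\mu_{k+1}(g)$ are finite,
\begin{equation}\label{eq:match}
F(k,\mu_{k}(g))\ver F(k+1,\mu_{k+1}(g)).
\end{equation}

\begin{claim}\label{claim:move}
If $n\in\N$ and $n\leq\mu_{k}(g)$ then there is a placement $g'$ such that $\mu_{k}(g')=n$ and $\mu_{j}(g')\leq\mu_{j}(g)$ for all $j$.
\end{claim}
\begin{proof}
If $n=\mu_{k}(g)$, take $g'=g$.
Otherwise, (A6) gives an $R$-successor $g'(k,n)$ of $g(k,n)$ satisfying $p_{(t,t,1)}$, where $t=F(k,n)$.

Suppose $s_{1}\leq s\geq s_{2}$ and $s_{1}Rs'_{1}$.
By $\cf$, there is $s'\geq s'_{1}$ with $sRs'$.
By $\cd$, there is $s'_{2}\leq s'$ with $s_{2}Rs'_{2}$.
Since the comb is a tree, we can therefore extend $g'$ edge by edge, away from $(k,n)$.
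This gives $g(v)Rg'(v)$ for all vertices $v$, and the ends of each edge go to adjacent points.

By (A4) and (A5), each $g'(v)$ has a label, with the same tile as $g(v)$ and a phase at least as large.
The labels at the two ends of an edge are distinct, because their tiles are.
By (A1), they are related by $\hor$, $\ver$ or a converse of these, and their tiles determine which.
So $g'$ is a placement, and it is as required.
\end{proof}

\begin{claim}\label{claim:equal}
For every placement $g$ and every $k$, $\mu_{k}(g)=\mu_{k+1}(g)$.
\end{claim}
\begin{proof}
Suppose $|j-j'|=1$ and $\mu_{j}(g)=i<\mu_{j'}(g)$.
Apply Claim~\ref{claim:move} repeatedly to obtain $i+2$ successive placements in which $\mu_{j'}$ takes the values $i+1,i,\ldots,0$.
Along them, $\mu_{j}$ is at most $i$ and weakly decreases.
By~\eqref{eq:match}, the positions $\mu_{j}$ and $\mu_{j'}$ always have the same column colour.
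So $\mu_{j}$ changes at every step.
It therefore takes $i+2$ distinct values in $\{0,\ldots,i\}$, which is impossible.
\end{proof}

Given $k$ and $n$, Claim~\ref{claim:move} applied to $g_{\infty}$ yields a placement with $\mu_{k}=n$.
By Claim~\ref{claim:equal} and~\eqref{eq:match}, $F(k,n)\ver F(k+1,n)$.
So $F$ is a tiling.
\end{proof}

\subsection{One confluence in each direction}

In the two remaining reductions, we use an atom $p_{t}$ for each tile $t$.
Let $q_{i}=\bigvee_{\col(t)=i}p_{t}$ and $o_{i}=\bigvee_{j\neq i}q_{j}$.
The next proof adapts to zigzags the usual grid argument for products~\cite{Mar99}.

\begin{proposition}\label{prop:undec2}
Suppose $\tra\notin P$, $X\cap\{\cf,\cb\}\neq\emptyset$ and $X\cap\{\cd,\cu\}\neq\emptyset$.
Then $\CP(\Cl_{P,X})$ is undecidable.
\end{proposition}
\begin{proof}
The conclusion is ${\rceil}q_{0}$.
The premises are, for all tiles $t,t'$ and all column colours $i$:
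\begin{description}
\item[(B1)] $p_{t}\wedge p_{t'}\imp\bot$, if $t\neq t'$ and neither $t\hor t'$ nor $t'\hor t$,
\item[(B2)] $q_{i}\imp\square q_{i}$ and $\lozenge q_{i}\imp q_{i}$,
\item[(B3)] $p_{t}\imp\blacklozenge\bigvee_{t\ver t''}p_{t''}$,
\item[(B4)] $p_{t}\wedge\lozenge p_{t'}\imp\bot$, if $\col(t')=\col(t)$, $\row(t')=\row(t)+1$ and not $t\ver t'$,
\item[(B5)] $q_{i}\wedge{\rceil}q_{i^{+}}\imp o_{i}$ and $q_{i}\imp(o_{i}\coimp q_{i})$.
\end{description}

Suppose that $F$ is a normal tiling.
Order the sets $\{n\}$ and $\{n,n+1\}$, for $n\in\N$, by inclusion.
Take the product of this order with $\N$ under the relation $|k-k'|\leq1$.
Its relation $R$ is reflexive and symmetric, so it belongs to $\Cl_{P,X}$.
At $(x,k)$, make true exactly the atoms $p_{F(k,n)}$ with $n\in x$.
Premises (B1)--(B3) hold because $F$ is a tiling.
In (B4), the colours force $t$ and $t'$ to be $F(k,n)$ and $F(k+1,n)$, so the antecedent never holds.
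Premise (B5) is witnessed by $\{n\}\subseteq\{n,n+1\}\supseteq\{n+1\}$.
The conclusion fails at $(\{0\},0)$.

Conversely, consider a countermodel in $\Cl_{P,X}$.
An {\em $i$-point}\/ is a point satisfying $q_{i}$ and not $o_{i}$.
By (B1), it satisfies $p_{t}$ for exactly one tile $t$.
By (B2), $R$-related points satisfy the same formulas $q_{i}$.
By (B5), there is a $0$-point.
Fix $m\in\N$.
By (B3), there is a path $s_{0}R\cdots Rs_{m}$ of $0$-points whose consecutive tiles are related by $\ver$.

Suppose that we have such a path of $i$-points, with tiles $t_{0},\ldots,t_{m}$.
By (B5), each of its points lies below a point satisfying $q_{i^{+}}$.
Starting from $s_{0}$ if $\cf\in X$ and from $s_{m}$ otherwise, confluence gives a path $s'_{0}R\cdots Rs'_{m}$ with $s_{k}\leq s'_{k}$, one of whose points satisfies $q_{i^{+}}$.
Then all of them do.
By (B5), each of them lies above an $i^{+}$-point.
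Starting from $s'_{0}$ if $\cd\in X$ and from $s'_{m}$ otherwise, we obtain a path $s''_{0}R\cdots Rs''_{m}$ of $i^{+}$-points with $s''_{k}\leq s'_{k}$.

Let $t''_{k}$ be the tile of $s''_{k}$.
The point $s'_{k}$ satisfies $p_{t_{k}}$ and $p_{t''_{k}}$, so $t_{k}\hor t''_{k}$ by (B1) and the column colours.
Hence $\row(t''_{k})=\row(t_{k})$, and (B4) gives $t''_{k}\ver t''_{k+1}$.
Iterating, we tile $\{0,\ldots,m\}\times\N$.
Since $m$ is arbitrary, compactness gives a tiling.
\end{proof}

\subsection{Forward and backward confluence}

With $\cf$ and $\cb$ alone, paths can only be carried upwards.
We now lay out the comb along $R$.
The $n$th vertex of each tooth recognizes its position by means of the $n$th step of a Rieger--Nishimura recursion~\cite{Nis60}.\footnote{Ladders of this kind are a standard tool for undecidability results about superintuitionistic logics. See~\cite{CZ97}.}

\begin{proposition}\label{prop:undec3}
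Suppose $\tra\notin P$ and $\{\cf,\cb\}\subseteq X$.
Then $\CP(\Cl_{P,X})$ is undecidable.
\end{proposition}
\begin{proof}
Take further atoms $x,y,z,g,h$, and an atom $m_{t}$ for each tile $t$.
Let $\sigma$ be the substitution that fixes $g$ and $h$ and satisfies
\[
\sigma(x)=y,\qquad\sigma(y)=z,\qquad\sigma(z)=g\wedge z\imp x\vee y.
\]
Call $(t,t')$ a {\em tooth pair}\/ if $t\hor t'$, and a {\em spine pair}\/ if $t\ver t'$ and $\col(t)=0$.
Let $\sigma_{tt'}$ be $\sigma$ for a tooth pair and the identity for a spine pair.
The conclusion is $q_{0}\imp h$.
The premises are, for all tiles $t,t',a,a'$:
\begin{description}
\item[(D1)] $p_{t}\wedge\sigma_{tt'}(v)\imp\square(p_{t'}\imp v)$ and $p_{t}\wedge\lozenge(p_{t'}\wedge v)\imp\sigma_{tt'}(v)$, if $(t,t')$ is a tooth pair or a spine pair and $v\in\{x,y,z,g,h\}$,
\item[(D2)] $p_{t}\imp\blacklozenge\bigvee_{t\hor t''}p_{t''}$ and, if $\col(t)=0$, $p_{t}\imp\blacklozenge\bigvee_{t\ver t''}p_{t''}$,
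\item[(D3)] $(z\imp y\vee g)\imp h$,
\item[(D4)] $p_{t}\wedge z\imp y\vee g\vee m_{t}$,
\item[(D5)] $p_{t}\wedge\lozenge(p_{t'}\wedge m_{a})\imp m_{a}$, if $(t,t')$ is a tooth pair,
\item[(D6)] $p_{t}\wedge m_{a}\wedge\lozenge(p_{t'}\wedge m_{a'})\imp g$, if $(t,t')$ is a spine pair and not $a\ver a'$.
\end{description}

Suppose that $F$ is a normal tiling.
Let $U$ be the partial order with a least element $r$ and further elements $e_{n}$ and $w_{n}$, for $n\in\N$.
Its other strict inequalities are $w_{n}<w_{j}$ for $j\leq n-2$ and $e_{n}<w_{j}$ for $j\leq n+1$.
Take the product of $U$ with the reflexive symmetric closure of the edge relation of the comb.
It belongs to $\Cl_{P,X}$.
At $(o,(k,n))$, let
\begin{itemize}
\item $p_{t}$ hold iff $t=F(k,n)$,
\item $x$, $y$ and $z$ hold iff, respectively, $o\not\leq w_{n}$, $o\not\leq w_{n+1}$ and $o\not\leq w_{n+2}$,
\item $g$ hold iff $o$ is some $w_{j}$, and $h$ hold iff $o\neq r$,
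\item $m_{t}$ hold iff either $o$ is some $w_{j}$, or $o=e_{j}$ and $t=F(k,j)$ for some $j$.
\end{itemize}
All these sets are upward closed.
Over the vertex $(k,n)$, the only element at which $g$ and $z$ hold while $x$ and $y$ fail is $w_{n+3}$.
So $\sigma(z)$ holds at $(o,(k,n))$ iff $o\not\leq w_{n+3}$.
Among $R$-related points, tooth pairs and spine pairs occur exactly along the corresponding edges.
This gives (D1), (D2) and (D5).
Over $(k,n)$, the only element at which $z$ holds while $y$ and $g$ fail is $e_{n}$.
This gives (D3) and (D4).
If the antecedent of (D6) holds at $(o,(k,0))$ and $g$ fails, then $o$ is some $e_{j}$, $a=F(k,j)$ and $a'=F(k+1,j)$.
This is excluded by the side condition, so (D6) holds.
The conclusion fails at $(r,(0,0))$.

Conversely, consider a countermodel satisfying $\cf$ and $\cb$.
For a tooth pair or a spine pair $(t,t')$, a {\em $(t,t')$-step}\/ is a pair of points $(s,s')$ such that $sRs'$, $s\models p_{t}$ and $s'\models p_{t'}$.

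\begin{claim}\label{claim:subst}
Let $A$ be built from $x,y,z,g,h$ by means of $\wedge$, $\vee$ and $\imp$.
For every $(t,t')$-step $(s,s')$, we have $s'\models A$ iff $s\models\sigma_{tt'}(A)$.
\end{claim}
\begin{proof}
By induction on $A$.
For atoms, use (D1).
For implications, $\cf$ and $\cb$ show that any point above one end of the step is the corresponding end of an $R$-related pair above the step.
That pair is again a $(t,t')$-step, so the induction hypothesis applies to it.
\end{proof}

Start from a point satisfying $q_{0}$ and not $h$.
By (D2), we can assign a point $\gamma(v)$ and a tile $F(v)$ to each vertex $v$ of the comb, so that the following holds.
For each tooth edge or spine edge $(v,v')$, the pair $(F(v),F(v'))$ is of the same kind and $(\gamma(v),\gamma(v'))$ is an $(F(v),F(v'))$-step.
In particular $F(k,n)\hor F(k,n+1)$.
By Claim~\ref{claim:subst}, $h$ fails at every $\gamma(v)$.

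Fix $k$ and $n$.
By (D3), some point $\gamma'(k,n)\geq\gamma(k,n)$ satisfies $z$ and neither $y$ nor $g$.
Using $\cf$ along edges and $\cb$ against them, extend $\gamma'$ to the whole comb, so that $\gamma(v)\leq\gamma'(v)$ and edges still go to steps.
By Claim~\ref{claim:subst}, for $A\in\{y,z,g\}$,
\begin{align*}
\gamma'(k,n)\models A&\iff\gamma'(k,0)\models\sigma^{n}(A)\\
&\iff\gamma'(k+1,0)\models\sigma^{n}(A)\iff\gamma'(k+1,n)\models A.
\end{align*}
So $\gamma'(k+1,n)$ also satisfies $z$ and neither $y$ nor $g$, and $g$ fails at $\gamma'(k,0)$.
By (D4) and (D5), $\gamma'(k,0)\models m_{F(k,n)}$ and $\gamma'(k+1,0)\models m_{F(k+1,n)}$.
By (D6), $F(k,n)\ver F(k+1,n)$.
So $F$ is a tiling.
\end{proof}

\section{Classification}\label{sec:class}

\begin{theorem}\label{thm:main}
Let $P\subseteq\{\ser,\rfl,\sym,\tra\}$ and $X\subseteq\{\cf,\cb,\cd,\cu\}$.
The problem $\CP(\Cl_{P,X})$ is decidable if and only if one of the following holds:
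\begin{enumerate}
\item $\sym\notin P$, $\tra\notin P$ and $X$ has at most one element,
\item $\sym\in P$, $\tra\notin P$ and $X=\emptyset$,
\item $\sym\notin P$, $\tra\in P$ and $\{\cf,\cd\}\not\subseteq X$,
\item $\sym\in P$ and $\tra\in P$.
\end{enumerate}
In these cases, the membership problem in $\Log(\Cl_{P,X})$ is decidable too.
In Cases~1, 2 and~4, every negative instance of $\CP(\Cl_{P,X})$ has a finite countermodel in $\Cl_{P,X}$.
\end{theorem}
\begin{proof}
Finite quasimodels can be effectively enumerated.
Hence decidability and the existence of finite countermodels in Cases~1, 2 and~4 follow from Propositions~\ref{prop:re}, \ref{prop:quasi}, \ref{prop:filtration} and~\ref{prop:single}, together with duality.
Case~3 is Proposition~\ref{prop:transdec}.

Suppose that none of the four cases holds.
If $\tra\in P$ then $\sym\notin P$ and $\{\cf,\cd\}\subseteq X$, so Proposition~\ref{prop:undec1} applies.
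If $\tra\notin P$, we may assume that $X$ has at least two elements.
Indeed, when $\sym\in P$, Proposition~\ref{prop:closure} lets us add a second element to a singleton $X$ without changing the class.
If $X$ meets both $\{\cf,\cb\}$ and $\{\cd,\cu\}$, Proposition~\ref{prop:undec2} applies.
Otherwise $X$ is $\{\cf,\cb\}$ or $\{\cd,\cu\}$, and we use Proposition~\ref{prop:undec3} and duality.
\end{proof}

\begin{proposition}
Suppose $\tra\in P$ and $\sym\notin P$.
Then $\CP(\Cl_{P,X})$ is undecidable if and only if, in all models based on frames in $\Cl_{P,X}$, $\lozenge p$ is equivalent to $\blacklozenge p$ and $\square p$ is equivalent to $\blacksquare p$.
\end{proposition}
\begin{proof}
The first equivalence is valid in a frame iff the frame satisfies $\cf$, and the second iff it satisfies $\cd$~\cite[Sections~4 and~5]{BG26}.
Consider the frame with three points $s,s',t$ in which both relations are reflexive and the only other pairs are $s\leq s'$ and $sRt$.
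It is transitive and satisfies $\cb$, $\cd$ and $\cu$, but not $\cf$.
So all frames in $\Cl_{P,X}$ satisfy $\cf$ iff $\cf\in X$.
Reversing $\leq$ gives the same statement for $\cd$.
Now apply Theorem~\ref{thm:main}.
\end{proof}

\section{Conclusion}

Theorem~\ref{thm:main} shows in particular that the logics of forward confluent frames and of downward confluent frames axiomatized in~\cite{BG26} are decidable and have the finite model property.
It also shows that the logics of the $\mathbf{IK}4$-frames and of the $\mathbf{IS}4$-frames remain decidable in the full language, with or without upward confluence.
Several questions are not settled here.

The countermodels of Proposition~\ref{prop:certsound} are regular but may be infinite.
We do not know whether finite countermodels always exist for transitive frames satisfying $\cf$, $\cb$ and $\cu$.

The proof of Proposition~\ref{prop:finite} gives no bound on the number of states.
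We therefore obtain no complexity bound for the third line of Table~\ref{tab:main}.

Our undecidability results use premises, and they do not imply the undecidability of membership.
For $X=\{\cf,\cd\}$ and $\sym\notin P$, membership is decidable by~\cite{FMZ23}, so consequence has no computable reduction to it.
We have not treated membership for the other classes whose consequence problem is undecidable.

Finally, Balbiani and Gencer also consider Euclidean frames and deterministic frames.
It would be natural to add these two conditions to the classification.

\begin{thebibliography}{99}
\bibitem{ACBJ04}
Abdulla, P., Collomb-Annichini, A., Bouajjani, A., Jonsson, B.:
{\it Using forward reachability analysis for verification of lossy channel systems.}
Formal Methods in System Design {\bf 25} (2004) 39--65.
\bibitem{BDFM24}
Balbiani, P., Di\'eguez, M., Fern\'andez-Duque, D., McLean, B.:
{\it Constructive S4 modal logics with the finite birelational frame property.}
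arXiv (2024) 2403.00201.
\bibitem{BGGO24}
Balbiani, P., Gao, H., Gencer, \c{C}., Olivetti, N.:
{\it A natural intuitionistic modal logic: axiomatization and bi-nested calculus.}
In {\it CSL 2024.} LIPIcs (2024) 13:1--13:21.
\bibitem{BG26}
Balbiani, P., Gencer, \c{C}.:
{\it Four intuitionistic modal connectives.}
arXiv (2026) 2606.07348.
\bibitem{BGT25}
Balbiani, P., Gencer, \c{C}., Tinchev, T.:
{\it Intuitionistic modal logic LIK4 is decidable.}
arXiv (2025) 2512.04687.
\bibitem{Ber66}
Berger, R.:
{\it The undecidability of the domino problem.}
Memoirs of the American Mathematical Society {\bf 66} (1966).
\bibitem{BD84}
Bo\v{z}i\'c, M., Do\v{s}en, K.:
{\it Models for normal intuitionistic modal logics.}
Studia Logica {\bf 43} (1984) 217--245.
\bibitem{CZ97}
Chagrov, A., Zakharyaschev, M.:
{\it Modal Logic.}
Oxford University Press (1997).
\bibitem{FD11}
Fern\'andez-Duque, D.:
{\it On the modal definability of simulability by finite transitive models.}
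Studia Logica {\bf 98} (2011) 347--373.
\bibitem{FD26}
Fern\'andez-Duque, D.:
{\it Fine selection for intuitionistic modal logic: IK4 and IGL.}
arXiv (2026) 2609.27078.
\bibitem{FMZ23}
Fern\'andez-Duque, D., McLean, B., Zenger, L.:
{\it A family of decidable bi-intuitionistic modal logics.}
In {\it KR 2023} (2023) 262--271.
\bibitem{FS84}
Fischer Servi, G.:
{\it Axiomatizations for some intuitionistic modal logics.}
Rendiconti del Seminario Matematico Universit\`a e Politecnico di Torino {\bf 42} (1984) 179--194.
\bibitem{GKWZ05}
Gabelaia, D., Kurucz, A., Wolter, F., Zakharyaschev, M.:
{\it Products of `transitive' modal logics.}
Journal of Symbolic Logic {\bf 70} (2005) 993--1021.
\bibitem{GKWZ06}
Gabelaia, D., Kurucz, A., Wolter, F., Zakharyaschev, M.:
{\it Non-primitive recursive decidability of products of modal logics with expanding domains.}
Annals of Pure and Applied Logic {\bf 142} (2006) 245--268.
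\bibitem{GKMS26}
Girlando, M., Kuznets, R., Marin, S., Stra\ss burger, L.:
{\it A decision procedure for intuitionistic modal logic IS4 (and IK4).}
arXiv (2026) 2609.24922.
\bibitem{GS20}
Gor\'e, R., Shillito, I.:
{\it Bi-intuitionistic logics: a new instance of an old problem.}
In {\it Advances in Modal Logic.} College Publications (2020) 269--288.
\bibitem{GHKKS20}
Goubault-Larrecq, J., Halfon, S., Karandikar, P., Narayan Kumar, K., Schnoebelen, P.:
{\it The ideal approach to computing closed subsets in well-quasi-orderings.}
In {\it Well-Quasi Orders in Computation, Logic, Language and Reasoning.} Springer (2020) 55--105.
\bibitem{Hig52}
Higman, G.:
{\it Ordering by divisibility in abstract algebras.}
Proceedings of the London Mathematical Society (3) {\bf 2} (1952) 326--336.
\bibitem{Hod93}
Hodges, W.:
{\it Model Theory.}
Cambridge University Press (1993).
\bibitem{KP92}
Kabil, M., Pouzet, M.:
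{\it Une extension d'un th\'eor\`eme de P. Jullien sur les \^ages de mots.}
RAIRO Informatique Th\'eorique et Applications {\bf 26} (1992) 449--482.
\bibitem{Kru60}
Kruskal, J.:
{\it Well-quasi-ordering, the tree theorem, and Vazsonyi's conjecture.}
Transactions of the American Mathematical Society {\bf 95} (1960) 210--225.
\bibitem{Lav71}
Laver, R.:
{\it On Fra\"{\i}ss\'e's order type conjecture.}
Annals of Mathematics {\bf 93} (1971) 89--111.
\bibitem{Mar99}
Marx, M.:
{\it Complexity of products of modal logics.}
Journal of Logic and Computation {\bf 9} (1999) 197--214.
\bibitem{NW65}
Nash-Williams, C.:
{\it On well-quasi-ordering infinite trees.}
Proceedings of the Cambridge Philosophical Society {\bf 61} (1965) 697--720.
\bibitem{Nis60}
Nishimura, I.:
{\it On formulas of one variable in intuitionistic propositional calculus.}
Journal of Symbolic Logic {\bf 25} (1960) 327--331.
\bibitem{Pac87}
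Pachl, J.:
{\it Protocol description and analysis based on a state transition model with channel expressions.}
In {\it Protocol Specification, Testing and Verification VII.} North-Holland (1987) 207--219.
\bibitem{Pia26}
Piazza, M.:
{\it A Kruskal decision procedure for intuitionistic modal logic IK4.}
arXiv (2026) 2608.10283.
\bibitem{Pre14}
P\v{r}enosil, A.:
{\it A duality for distributive unimodal logic.}
In {\it Advances in Modal Logic. Volume 10.} College Publications (2014) 423--438.
\bibitem{Wij90}
Wijesekera, D.:
{\it Constructive modal logics~I.}
Annals of Pure and Applied Logic {\bf 50} (1990) 271--301.
\bibitem{Zen26}
Zenger, L.:
{\it Intuitionistic Dynamic Logic.}
Doctoral thesis, Ghent University. arXiv (2026) 2607.13528.
\end{thebibliography}
\end{document}
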